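# Convergence Rates of Consensus over Networks with Moving Clusters: A Barrier Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when linear consensus over an arbitrarily switching directed network has a slow time scale. Disagreement is measured by the variance weighted by the nodes' influences, which is the ordinary variance for doubly stochastic weights. Suppose that at each step the nodes fall into at most $r$ clusters with internal mixing rate $\sigma$. The clusters may change at every step, and the links between them are unrestricted. We prove that the worst-case fraction $\gamma$ of variance removed during any time window satisfies
$$c\sqrt{\sigma}\,2^{-r}h\le\gamma\le 2h .$$
Here $c$ is an absolute constant, and $h$ is the least relative flow across the boundary of a set of nodes that is allowed to move. The number of nodes does not appear, and the factor $\sqrt\sigma\,2^{-r}$ has the optimal order jointly in $r$ and $\sigma$. Every network of $N$ nodes qualifies with $r=N$ and $\sigma=1$. Up to a further factor $k^6$, having $k$ slow modes is equivalent to having $k$ disjoint, weakly coupled moving clusters.

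We also show that adding links to a doubly stochastic switching network can slow it by a factor of order $N$. If the new weights are doubly stochastic with self-weights at least $1/2$, the slowdown is always $O(\min\{N,2^r/\sqrt\sigma\})$. The main tool is a quantitative form of Sonin's barrier theorem.

## I. Introduction

Power grids, sensor fields and robot teams often consist of tightly connected groups with few links between them. Chow and Kokotović [2] showed that such a structure produces two time scales: each group synchronizes quickly, and the groups then approach each other slowly. In mobile networks, however, the groups split, merge and trade members. This paper determines how cluster structure governs the speed of consensus in that situation.

Work on cluster networks usually starts from a fixed partition. Reduced models were derived for nonlinear couplings in [3] and for time-varying directed links in [4]. Dutta, Boker and Doan [1] used a composite Lyapunov function to bound the convergence rate through the aggregate graph. Their aim was an estimate governed by the few clusters rather than the many nodes. They require a fixed undirected network whose internal links dominate the external ones. For fixed undirected graphs, Cheeger inequalities give a converse: slow modes force the existence of clusters [12]–[14].

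For general switching networks, the known converse is qualitative. The decomposition–separation theorem of Blackwell and Sonin [5]–[7], applied to consensus in [8], divides a finite network into moving groups with a finite total flow between them. Touri and Nedić [9] characterized consensus for doubly stochastic weights by the flow across moving sets, with a rate bound that depends on $N$. General rate bounds need connectivity and weight assumptions [10], and convergence can be exponentially slow in $N$ [11]. This leaves two questions. Does the flow between moving clusters determine the rate, with constants that depend on the number of clusters and not on the number of nodes? And is a better connected switching network necessarily faster?

**Main contributions.** We answer both questions for discrete-time linear consensus, measured in the influence-weighted variance.

- If each step has at most $r$ clusters with internal rate $\sigma$, the best moving cluster determines the contraction over every window up to a factor $O(2^r/\sqrt\sigma)$. The same holds for the $k$-th slow mode, with an extra factor $k^6$ (Theorem 1).
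- For doubly stochastic weights, the factor for the slowest mode is also $O(N)$. Adding links, while keeping the weights doubly stochastic and the self-weights at least $1/2$, therefore costs at most $O(\min\{N,2^r/\sqrt\sigma\})$ (Theorem 2).
- The order $2^r/\sqrt\sigma$ in Theorem 1 is optimal, and $2^r$ is needed even for undirected networks. Adding links can cost a factor of order $N$ (Theorem 3).

**Technical Approach.** Following Blackwell and Sonin, we read the states along a random trajectory, which gives a reverse martingale. We then look for a *barrier*, a moving threshold that this martingale rarely crosses. The fast dynamics keep the martingale close to $r$ cluster averages. We place the barrier to one side of the heaviest average and recurse on the other $r-1$. The barrier is relocated only when the heavy average has moved, and the dissipated variance pays for the relocation.

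**Novelty.** There are two closest results. Sonin [6] introduced barriers and proved that a bounded martingale with a bounded number of values has a barrier with finitely many expected crossings. We obtain a bound that is linear in the dissipation, and we need the martingale only to be *close* to few values. This is what removes $N$.

The improved Cheeger inequality of Kwok, Lau, Lee, Oveis Gharan and Trevisan [12] gives the factor $O(r/\sqrt\sigma)$ for one fixed reversible chain. We use their threshold distribution and their step approximation. Our results show that switching changes $r$ into $2^r$, and into nothing larger.

A quadratic Cheeger inequality for sets carried by a prescribed deterministic motion appears in [16]. Whether extra updates can delay mixing was studied for spin systems and related chains in [17], [18].

## II. Problem Formulation

Consider $N$ nodes whose states evolve over a window of $T\ge1$ steps as
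$$x(t+1)=A(t)x(t),\qquad 0\le t<T. \tag{1}$$
The matrices $A(t)$ are arbitrary row-stochastic matrices. Sampling a continuous-time Laplacian flow also gives (1). We write $\Phi=A(T-1)\cdots A(0)$.

Fix any probability vector $\pi(T)$ and put $\pi(t)^{\top}=\pi(t+1)^{\top}A(t)$. Then $\bar c=\pi(t)^{\top}x(t)$ does not depend on $t$, and $\pi_i(t)$ is the influence of node $i$ on $\bar c$. For doubly stochastic matrices we always take $\pi$ uniform. Let
$$\pi_t(S)=\sum_{i\in S}\pi_i(t),\qquad \|x\|_t^2=\sum_i\pi_i(t)x_i^2 .$$
Nodes of zero influence are ignored in these norms. Let $N_0$ be the number of nodes with $\pi_i(0)>0$, and assume $N_0\ge2$.

We use the standard Lyapunov function $V(t)=\|x(t)-\bar c\mathbf 1\|_t^2$; see [10]. With $f_t(j,i)=\pi_i(t+1)A_{ij}(t)$, its decrease in step $t$ is $\mathcal D_t(x(t))$, where
$$\mathcal D_t(x)=\|x\|_t^2-\|A(t)x\|_{t+1}^2=\sum_i\min_{u\in\mathbb R}\sum_jf_t(j,i)(x_j-u)^2. \tag{2}$$
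Its decrease over the whole window is $\mathcal D(x(0))$, where
$$\mathcal D(x)=\|x\|_0^2-\|\Phi x\|_T^2=\frac12\sum_{j,l}\Big(\sum_i\pi_i(T)\Phi_{ij}\Phi_{il}\Big)(x_j-x_l)^2 .$$
This is the Dirichlet form of a reversible Markov chain with stationary law $\pi(0)$. Let
$$0=\gamma_1\le\gamma_2\le\dots\le\gamma_{N_0}\le1$$
be its eigenvalues with respect to $\|\cdot\|_0$. The largest possible value of $V(T)/V(0)$ is $1-\gamma_2$. The network has $k$ slow modes if $\gamma_k$ is small. It has two time scales if, in addition, $\gamma_{k+1}$ is close to one.

Our goal is to describe the $\gamma_k$ in terms of clusters. Throughout, $c$ and $C$ denote positive absolute constants.

## III. Modeling of the Moving Clusters

### A. Consensus dynamics

Think of node $j$ as holding mass $\pi_j(t)$ and sending mass $f_t(j,i)$ to node $i$. Each node then adopts the average value of the mass it receives.

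To follow one particle of mass, draw $X_T$ from $\pi(T)$, and successively draw $X_t$ from row $X_{t+1}$ of $A(t)$. Then $\Pr(X_t=j,X_{t+1}=i)=f_t(j,i)$. The variables $M_t=x_{X_t}(t)$ satisfy
$$\mathbb E[M_s\mid X_t,\dots,X_T]=M_t,\qquad s\le t. \tag{3}$$

We need to know at which values the dissipation occurs. For an open interval $I$, let $|u-v|_I$ be the length of the part of $I$ lying between $u$ and $v$. This is a pseudometric. Define
$$D_t(I)=\int_I\big(\mathbb E|M_t-y|-\mathbb E|M_{t+1}-y|\big)\,dy .$$

**Lemma 1.** *Each $D_t$ is a nonnegative measure of total mass $\mathcal D_t(x(t))$. For $s\le t$,*
$$\mathbb E|M_s-M_t|_I^2\le\sum_{\tau=s}^{t-1}D_\tau(I). \tag{4}$$

*Proof.* For $y\ne v$, the quantity $|u-y|-|v-y|-\operatorname{sgn}(v-y)(u-v)$ equals $2|u-y|$ if $y$ lies between $u$ and $v$, and is zero otherwise. Take $u=M_s$ and $v=M_t$. The last term has mean zero by (3). Hence the right side of (4) is the expectation of $2\int|M_s-y|\,dy$, taken over the part of $I$ between $M_s$ and $M_t$. This integral is at least $|M_s-M_t|_I^2$, with equality for $I=\mathbb R$. The case $t=s+1$ gives the first claim. ∎

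### B. Moving clusters

A *moving cluster* is a sequence $S=(S_0,\dots,S_T)$ of sets of nodes. Its *flow* is the total mass that crosses its boundary:
$$F(S)=\sum_{t<T}\Pr\big(\mathbf 1_{S_t}(X_t)\ne\mathbf 1_{S_{t+1}}(X_{t+1})\big).$$
This counts both communication and changes of membership. It is the cut function of the undirected graph that joins $(j,t)$ to $(i,t+1)$ with weight $f_t(j,i)$. For a given $S_0$, the least flow is therefore found by one minimum cut computation.

For $2\le k\le N_0$, define
$$h_k=\min_{S^1,\dots,S^k}\ \max_{l\le k}\ \frac{F(S^l)}{\pi_0(S^l_0)} .$$
The minimum is over moving clusters that have positive initial mass and are pairwise disjoint at every time. Complements have equal flow, so $h_2$ is the minimum of $F(S)/\pi_0(S_0)$ subject to $0<\pi_0(S_0)\le1/2$.

*An example.* Let two cliques of $N/2\ge2$ nodes average internally at every step, and let them trade one pair of nodes halfway through the window. Following one clique costs $2/N$, so $h_2\le4/N$. In contrast, the flow of every nontrivial fixed set grows linearly with $T$. Fixed partitions can thus miss a slow time scale entirely.

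### C. Fast and slow variables within clusters

Take a time $t$, a vector $x$ and a partition $\mathcal C$ of the nodes. The *slow variables* are the $\pi(t)$-weighted averages of $x$ over the cells of $\mathcal C$. As in [1], the *fast variable* $e_x^{\mathcal C}$ is obtained by subtracting from each $x_i$ the average of its cell. No relation will be assumed between the partitions used at different times.

## IV. Main Results

We first state three lemmas, whose proofs are in the Appendix. For random variables $Z_0,\dots,Z_p$ and levels $\ell_0,\dots,\ell_p$, the *crossing cost* is
$$\sum_{j<p}\Pr\big(\mathbf 1\{Z_j>\ell_j\}\ne\mathbf 1\{Z_{j+1}>\ell_{j+1}\}\big).$$

**Lemma 2 (barriers).** *Let each of $Z_0,\dots,Z_p$ take at most $r$ values. Suppose that numbers $w_j(I)\ge0$, given for $j<p$ and open intervals $I$, satisfy:*

*(a) $\sum_lw_j(I_l)\le w_j(I)$ whenever the $I_l\subseteq I$ are disjoint;*

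*(b) $\mathbb E|Z_s-Z_t|_I^2\le w_{s,t}(I):=\sum_{j=s}^{t-1}w_j(I)$ for all $s<t$.*

*Then every bounded open interval $I$ contains levels $\ell_0,\dots,\ell_p$ with crossing cost at most $C2^r\,w_{0,p}(I)/|I|^2$.*

For an open interval $J$, let $d_J(u)$ be the distance from $u$ to $\mathbb R\setminus J$.

**Lemma 3 (short windows).** *(a) Let $R_0,\dots,R_p$ be bounded random variables and let $J$ be a bounded open interval. Put*
$$Q=\sum_{j<p}\mathbb E|R_j-R_{j+1}|_J^2,\qquad E=\sum_{j<p}\mathbb E\,d_J(R_j)^2 .$$
*Some constant level in $J$ has crossing cost at most $4(Q+\sqrt{QE})/|J|^2$.*

*(b) Let $s<t$, let $S_s$ and $S_t$ be sets of nodes, and put $\varepsilon=\Pr(\mathbf 1_{S_s}(X_s)\ne\mathbf 1_{S_t}(X_t))$. One can choose $S_{s+1},\dots,S_{t-1}$ so that the flow between times $s$ and $t$ is at most $8\varepsilon\sqrt{t-s}$.*

The third lemma is a version of the weight lemma of Braverman, Rao, Raz and Yehudayoff [19]. Let $s_k(v)$ be the sum of the $k$ largest entries of $v$, and let $\Psi(v)=\sum_{k=1}^Ns_k(v)$.

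**Lemma 4.** *If $A$ is doubly stochastic and $u=Av$, then*
$$\sum_{i,j}A_{ij}|u_i-v_j|\le4\big(\Psi(v)-\Psi(u)\big).$$

Our only structural assumption concerns single steps.

**Assumption 1.** *There are an integer $r\ge1$ and a number $\sigma\in(0,1]$ with the following property. For every $t<T$ and every $x$, some partition $\mathcal C$ with at most $r$ cells satisfies*
$$\sigma\|e^{\mathcal C}_x\|_t^2\le\mathcal D_t(x). \tag{5}$$

**Remark 1.** The assumption holds in each of the following cases.

1. It holds for every network, with $r=N$ and $\sigma=1$, by taking singletons.
2. Let $A(t)=I-\eta L(t)$, where $L(t)$ is an undirected Laplacian and $\eta\|L(t)\|\le1$. Suppose that each graph splits into at most $r$ clusters with algebraic connectivity at least $\sigma/\eta$. Then (5) holds because $\mathcal D_t(x)\ge\eta\,x^\top L(t)x/N$. This is the discrete-time setting of [1], with changing clusters and with no condition on the external links.
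3. Suppose that each $\mathcal D_t$ has at most $r$ eigenvalues below $\lambda\in(0,1]$ with respect to $\|\cdot\|_t$. Then the assumption holds with $\sigma=\lambda/(r+1)$; see Appendix D.

**Theorem 1.** *Under Assumption 1, for every $2\le k\le N_0$,*
$$\frac{\gamma_k}{2}\le h_k\le Ck^6\,\frac{2^r}{\sqrt\sigma}\,\gamma_k. \tag{6}$$
*In particular, every trajectory of (1) satisfies*
$$V(T)\le\big(1-c\sqrt\sigma\,2^{-r}h_2\big)V(0),$$
*and some trajectory with $V(0)>0$ satisfies $V(T)\ge(1-2h_2)V(0)$.*

**Remark 2.** The constants do not depend on $N$, on $T$, on the cluster sizes or on the smallest positive weight. Dividing the window into consecutive subwindows gives
$$V(T)\le\exp\Big(-c\sqrt\sigma\,2^{-r}\sum_jh_2^{(j)}\Big)V(0),$$
where $h_2^{(j)}$ belongs to the $j$-th subwindow. For a fixed network, this cut estimate complements the eigenvalue estimate of [1] and does not replace it. We have not optimized $C$ or the power of $k$.

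*Proof.* **Step 1: clusters give slow modes.** Let $S^1,\dots,S^k$ attain $h_k$. Put $y=\sum_la_l\mathbf 1_{S_0^l}$ and $y'=\sum_la_l\mathbf 1_{S_T^l}$. At most two indices $l$ contribute to $y_{X_0}-y'_{X_T}$. Hence, by (3),
$$\mathcal D(y)+\|\Phi y-y'\|_T^2=\mathbb E\,(y_{X_0}-y'_{X_T})^2\le2\sum_la_l^2F(S^l)\le2h_k\|y\|_0^2. \tag{7}$$
The min–max principle gives $\gamma_k\le2h_k$.

**Step 2: reduction to $r$ values.** For the converse, fix $x=x(0)\ge0$ with $\|x\|_0>0$, and put $D=\mathcal D(x)$. Let $a$ range over the numbers $4^i$, $i\in\mathbb Z$. In Steps 2–4 we construct moving clusters $S^a$ with
$$\{x\ge4a\}\subseteq S_0^a\subseteq\{x>a\},\qquad\sum_aa^2F(S^a)\le C\frac{2^r}{\sqrt\sigma}D. \tag{8}$$

For a block of steps $B=\{u,\dots,v-1\}$, write $D_B=\sum_{t\in B}\mathcal D_t(x(t))$. Choose the step $s\in B$ with the least dissipation. Let $Y_B$ be the set of at most $r$ slow variables that Assumption 1 provides for $x(s)$. Then
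$$\mathbb E\operatorname{dist}(M_s,Y_B)^2\le \frac{D_B}{\sigma|B|}.$$
Together with Lemma 1, this gives
$$\mathbb E\operatorname{dist}(M_t,Y_B)^2\le2D_B+\frac{2D_B}{\sigma|B|},\qquad u\le t\le v. \tag{9}$$

**Step 3: the case $T\ge1/\sigma$.** Choose $0=t_0<\dots<t_p=T$ so that each block $B_j=\{t_{j-1},\dots,t_j-1\}$ has between $\lceil1/\sigma\rceil$ and $2\lceil1/\sigma\rceil\le4/\sigma$ steps. For $j\ge1$, let $Z_j$ be the point of $Y_{B_j}$ nearest to $M_{t_j}$, with ties broken downward. Define $Z_0$ in the same way from $M_0$ and $Y_{B_1}$. Each $Z_j$ is a function of $X_{t_j}$ with at most $r$ values. Put
$$e_j(I)=\mathbb E|Z_j-M_{t_j}|_I^2,\qquad w_j(I)=3\Big(e_j(I)+e_{j+1}(I)+\sum_{t\in B_{j+1}}D_t(I)\Big).$$

Condition (a) of Lemma 2 holds because $\sum_l|u-v|_{I_l}^2\le|u-v|_I^2$ for disjoint $I_l\subseteq I$. Condition (b) follows from (4) and the triangle inequality. By (9) we have $\sum_je_j(\mathbb R)\le8D$, so $w_{0,p}(\mathbb R)\le51D$.

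Apply Lemma 2 to the interval $(2a,3a)$. Let $S^a_{t_j}$ be the set of nodes on which $Z_j>\ell_j$. Then modify $S_0^a$ by adding the nodes with $x_i\ge4a$ and removing those with $x_i\le a$. On every node whose membership changes, $|Z_0-M_0|_{(a,4a)}\ge a$. These nodes therefore have total mass at most $e_0((a,4a))/a^2$. It follows that
$$\sum_{j<p}\Pr\big(\mathbf 1_{S^a_{t_j}}(X_{t_j})\ne\mathbf 1_{S^a_{t_{j+1}}}(X_{t_{j+1}})\big)\le C2^r\,\frac{w_{0,p}((a,4a))}{a^2}.$$
Fill in the remaining times by Lemma 3(b). This multiplies the bound by at most $16/\sqrt\sigma$. The intervals $(a,4a)$ are disjoint, so summing over $a$ proves (8).

**Step 4: the case $T<1/\sigma$.** Use a single block, and let $Y$ be its set of slow variables. By (9),
$$\sum_{t<T}\mathbb E\operatorname{dist}(M_t,Y)^2\le4D/\sigma .$$
Each interval $(a,4a)$ contains an open interval $J_a$ of length at least $a/r$ that avoids $Y$. Apply Lemma 3(a) to $(M_t)$ and $J_a$, and call the two sums $Q_a$ and $E_a$. Let $S_t^a$ be the set of nodes whose state at time $t$ exceeds the resulting level.

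The inclusions in (8) hold. Since the $J_a$ are disjoint and avoid $Y$, we have $\sum_aQ_a\le D$ and $\sum_aE_a\le4D/\sigma$. The Cauchy–Schwarz inequality gives
$$\sum_aa^2F(S^a)\le12r^2D/\sqrt\sigma ,$$
which again proves (8).

**Step 5: one cluster.** Every positive number lies in $[4a,16a)$ for some $a$. Hence
$$\sum_aa^2\pi_0(\{x\ge4a\})\ge\|x\|_0^2/256 .$$
Comparing with (8), we obtain a moving cluster $S$ with $S_0\subseteq\{x>0\}$, with $\pi_0(S_0)>0$, and with
$$\frac{F(S)}{\pi_0(S_0)}\le C\frac{2^r}{\sqrt\sigma}\,\frac{\mathcal D(x)}{\|x\|_0^2}. \tag{10}$$

**Step 6: disjoint clusters.** We use the following theorem of Lee, Oveis Gharan and Trevisan [13]; see also [15]. For the Dirichlet form of a finite reversible Markov chain, there are $k$ nonzero functions with disjoint supports whose Rayleigh quotients are at most $Ck^6$ times the $k$-th eigenvalue. (For $k=2$, one can simply take the positive and negative parts of an eigenvector.)

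Apply this theorem to $\mathcal D$, and apply (10) to the absolute values of the $k$ functions. We obtain moving clusters $S^1,\dots,S^k$ that satisfy the upper bound in (6) and are disjoint at time $0$.

Replace each $S^l$ by a moving cluster of least flow with the same initial set, chosen minimal under inclusion. Every undirected cut function satisfies
$$F(S^l\setminus S^{l'})+F(S^{l'}\setminus S^l)\le F(S^l)+F(S^{l'}).$$
For $l\ne l'$, the two differences have the same initial sets as $S^l$ and $S^{l'}$. Both must therefore also have least flow. By minimality, $S^l$ and $S^{l'}$ are disjoint at all times. ∎

We can now state a converse of the two-time-scale principle. Let $S^1,\dots,S^k$ attain $h_k$. Let $Rx$ be the vector that equals, on each $S_T^l$, the $\pi(0)$-weighted average of $x$ over $S_0^l$, and is zero elsewhere. Thus $R$ describes $k$ isolated moving clusters, each of which reaches its own consensus.

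**Corollary 1.** *Suppose that Assumption 1 holds, that $2\le k<N_0$, and that $\gamma_k\le\varepsilon$ and $\gamma_{k+1}\ge1-\varepsilon$. Put $\varepsilon'=Ck^62^r\varepsilon/\sqrt\sigma$. Then $F(S^l)\le\varepsilon'\pi_0(S^l_0)$ for every $l$, and every trajectory satisfies*
$$\|x(T)-Rx(0)\|_T^2\le\varepsilon'\|x(0)\|_0^2 .$$

*Proof.* Let $H$ be the span of the vectors $\mathbf 1_{S_0^l}$. By (7), the restriction of $\Phi-R$ to $H$ has squared norm at most $2h_k$.

Let $z\perp H$ be a unit vector, so that $Rz=0$. By the min–max principle, some unit vector $y+bz$ with $y\in H$ satisfies
$$\gamma_{k+1}\le\mathcal D(y+bz)\le\big(\sqrt{2h_k}\,\|y\|_0+|b|\sqrt{\mathcal D(z)}\big)^2\le2h_k+\mathcal D(z).$$
Hence $\|\Phi z\|_T^2\le1-\gamma_{k+1}+2h_k$. Combining the two subspaces by Cauchy–Schwarz gives $\|\Phi-R\|^2\le1-\gamma_{k+1}+4h_k$. Now apply (6). ∎

We next turn to the effect of adding links.

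**Theorem 2.** *Let all $A(t)$ be doubly stochastic. Then $\gamma_2/2\le h_2\le4N\gamma_2$.*

*Let $A'(t)$ also be doubly stochastic, with $A'(t)\ge\delta A(t)$ entrywise for some $\delta\in(0,1]$, and let $\gamma_2'$ be the corresponding eigenvalue. Then*
$$\gamma_2'\ge\frac{\delta}{8N}\,\gamma_2 .$$
*If $(A(t))$ satisfies Assumption 1, then also $\gamma_2'\ge c\,\delta^{3/2}\sqrt\sigma\,2^{-r}\gamma_2$.*

**Remark 3.** If $A'(t)$ has off-diagonal entries at least those of $A(t)$, and diagonal entries at least $1/2$, then we may take $\delta=1/2$. A network with few well-connected clusters is therefore protected against the addition of links, uniformly in its size.

*Proof.* The lower bound on $h_2$ is Step 1 above. For the upper bound, take a nonzero $g\perp\mathbf 1$ with $\Phi^\top\Phi g=(1-\gamma_2)g$. Choose its sign so that it has at most $N/2$ positive entries.

Run (1) from $x(0)=g_+$, the positive part of $g$. Then $\Phi^\top x(T)\ge(1-\gamma_2)g_+$ entrywise. The function $\Psi$ is monotone, and by Lemma 4 it does not increase under $\Phi^\top$. Consequently,
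$$\Psi(x(0))-\Psi(x(T))\le\gamma_2\Psi(g_+)\le N\gamma_2\|g_+\|_1 .$$
Let $S_t^\ell=\{i:x_i(t)>\ell\}$. Summing Lemma 4 over the steps gives
$$\int_0^\infty F(S^\ell)\,d\ell\le4\gamma_2\|g_+\|_1=4N\gamma_2\int_0^\infty\pi_0(S_0^\ell)\,d\ell .$$
Thus $h_2\le4N\gamma_2$.

The flow is monotone in the matrix entries, so $h_2'\ge\delta h_2\ge\delta\gamma_2/2$. Applying the bound just proved to $A'$ gives the first comparison. Finally, (2) gives $\mathcal D_t'\ge\delta\mathcal D_t$. Hence $A'$ satisfies Assumption 1 with parameters $r$ and $\delta\sigma$, and Theorem 1 gives the second comparison. ∎

**Theorem 3.** *(a) For every $r\ge2$ and $\sigma\in(0,1]$, there are a network and a choice of $\pi(T)$ that satisfy Assumption 1 and have*
$$h_2\ge1/2,\qquad\gamma_2\le64\sqrt\sigma\,2^{-r}.$$
*For $\sigma=1$, this network has only $N=r$ nodes.*

*(b) For every $r\ge2$, there is an undirected network in which each step averages within at most $r$ disjoint cliques, so that $\sigma=1$, and for which $h_2\ge1/4$ and $\gamma_2\le16\cdot2^{-r}$.*

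*(c) For every even $N\ge4$, there are two periodic networks whose steps average along matchings, with the following properties. The second contains every link of the first at every step. Over one period, $\gamma_2\ge1/70$ and $\gamma_2'\le45/N$.*

The next section proves this theorem.

## V. Worst-Case Networks

### A. Networks with few clusters

We describe a network by a *schedule* of mass transfers $f_t(j,i)$. It determines $A_{ij}(t)=f_t(j,i)/\pi_i(t+1)$, with arbitrary rows for nodes of zero mass. We call $\pi_ix_i$ the *content* of node $i$. Content travels with the mass, and its total is conserved.

The idea is that a relay placed between two nodes halves the content they exchange, but does not make them cheaper to separate. The remaining relays can serve the two sides in turn. Hence $n$ relays imitate a chain of $2^n$ links.

**Lemma 5.** *Let $m\ge1$ and $n\ge0$ be integers, let $\theta>2^{-n}/m$, and let $\kappa>0$ be rational. Let nodes $a$ and $b$ have rational masses at least $2\kappa$. There is a rational schedule on $a$, $b$, $n$ relay nodes and $m-1$ path nodes with the following properties. The relay and path nodes start and end empty, the masses of $a$ and $b$ are restored, and:*

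*(i) At each step, the mass that stays at $a$ is at least its initial mass minus $\kappa$. The same holds for $b$.*

*(ii) Every moving cluster that initially contains exactly one of $a,b$ has flow at least $\kappa$.*

*(iii) The net effect is to move content $\rho(x_a-x_b)$ from $a$ to $b$, where $0\le\rho\le\theta\kappa$.*

*(iv) Each step satisfies (5) with $\sigma=1/(4m^2)$. One cell consists of the path nodes and one other node, and the remaining cells are singletons.*

*Proof.* We begin with two reductions. If $a$ or $b$ ever changes sides, then (i) already gives flow at least $\kappa$. So in (ii) we may assume that neither does.

The form of the net effect in (iii) follows from linearity, preservation of constant vectors and conservation of content. To bound $\rho$, we start from $x_a=1$ and $x_b=0$. All values then lie in $[0,1]$, and $\rho$ is both the content lost by $a$ and the content gained by $b$.

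*The case $n=0$.* Form a path $a=v_0,v_1,\dots,v_m=b$. Put $q=\kappa/K$ for a large integer $K\ge4m$. The schedule has three phases:

1. Node $a$ gives mass $4q$ to each path node.
2. For $K$ steps, every adjacent pair exchanges mass $q$.
3. The path nodes return their mass to $a$.

Property (i) holds because $4mq\le\kappa$.

Before each exchange step, some adjacent pair is separated by the moving cluster. Either node of this pair collects mass at least $q$ from each side. The step therefore has flow at least $q$, which proves (ii).

In one exchange step, the net contents crossing the $m$ links sum to $q(x_a-x_b)\le q$. So some link carries at most $\kappa/m$ in total. The content beyond this link after the first phase is at most $4mq$. Hence $\rho\le\kappa/m+4m\kappa/K$, which proves (iii) for large $K$.

For (iv), use the cell $\{v_0,\dots,v_{m-1}\}$. In the first phase the fast variable has zero norm. In the third phase its squared norm equals $\mathcal D_t(x)$. In an exchange step, put $\Delta=\sum_{l=1}^{m-1}(x_{v_l}-x_{v_{l-1}})^2$. Then (2) gives $\mathcal D_t(x)\ge q\Delta/2$, while
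$$\|e_x^{\mathcal C}\|_t^2\le4q\sum_{l=1}^{m-1}(x_{v_l}-x_a)^2\le2qm^2\Delta .$$

*The case $n\ge1$.* Choose $\theta'$ with $2^{1-n}/m<\theta'<2\theta$. Choose a small positive rational $\mu\le\kappa$, and then a large integer $K$ with $\kappa'=\kappa/K\le\mu/2$. Let $z$ be one of the relays. The schedule is as follows:

1. Nodes $a$ and $b$ each give mass $\mu/2$ to $z$.
2. For $K$ rounds, run the schedule with parameters $(n-1,\theta',\kappa')$, first on $(a,z)$ and then on $(z,b)$. Both use the same remaining relays and path nodes.
3. Node $z$ returns mass $\mu/2$ to each of $a$ and $b$.

Property (i) holds because $\mu/2+\kappa'\le\kappa$. Property (iv) is inherited in the second phase. It is trivial in the other two, where the path nodes are empty.

For (ii), consider one round. If $z$ is separated from $a$ when the first half starts, or from $b$ when the second half starts, the round has flow at least $\kappa'$ by induction. Otherwise $z$ changes sides during the first half. By (i), this costs at least $\mu-\kappa'\ge\kappa'$. The $K$ rounds thus have total flow at least $\kappa$.

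For (iii), put $\rho'=\theta'\kappa'$, and let $x_z$ be the value at the start of a round. In this round, $a$ loses content at most $\rho'(1-x_z)$. The value of $z$ rises by at most $\rho'/\mu$, so $b$ gains at most $\rho'(x_z+\rho'/\mu)$. Adding the losses of $a$ and the gains of $b$ over all three phases gives
$$2\rho\le\mu+\theta'\kappa\Big(1+\frac{\theta'\kappa}{K\mu}\Big).$$
This is at most $2\theta\kappa$ if $\mu$ is small enough and $K$ is then large enough. ∎

*Proof of Theorem 3(a).* Take $m=\max\{1,\lfloor1/(2\sqrt\sigma)\rfloor\}$, so that $m\ge1/(4\sqrt\sigma)$. Give $a$ and $b$ mass $1/2$ each. Apply Lemma 5 with $n=r-2$, $\kappa=1/4$ and $\theta=2^{3-r}/m$.

If $m\ge2$, Assumption 1 follows from (iv). If $m=1$, there are only $r$ nodes, and the assumption is automatic. Property (ii) gives $h_2\ge1/2$. By (iii), the state $(x_a,x_b)=(1,-1)$ is multiplied by $1-4\rho$. Therefore
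$$\gamma_2\le8\rho\le16\cdot2^{-r}/m\le64\sqrt\sigma\,2^{-r}.\qquad ∎$$

*Proof of Theorem 3(b).* Take the schedule above with $m=1$. Let $T$ be its length, and let $N$ be a common denominator of its transfers. Successively choose partitions $\mathcal C(0),\dots,\mathcal C(T)$ of $N$ new nodes into $r$ possibly empty cells, with
$$|C_j(t)\cap C_i(t+1)|=Nf_t(j,i).$$
The new network has $T+1$ steps, and step $t$ averages within the cells of $\mathcal C(t)$. The cell averages evolve exactly as the states of the small network. Hence $\gamma_2\le16\cdot2^{-r}$.

Let $S$ be a moving cluster of the new network with $0<\pi_0(S_0)\le1/2$. The nodes $X_t$ and $X_{t+1}$ lie in one cell of $\mathcal C(t)$, whose index we call $W_t$. Given $W_t$, they are independent and uniform in that cell.

If $S_t$ and $S_{t+1}$ occupy fractions $u$ and $v$ of a cell, the conditional crossing probability is
$$u+v-2uv\ge\tfrac12\min\{u+v,\ 2-u-v\}.$$
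Give the cell the label $\beta_t=0$ if $u+v\le1$, and $\beta_t=1$ otherwise. The probabilities that $\beta_t(W_t)$ differs from $\mathbf 1_{S_t}(X_t)$ and from $\mathbf 1_{S_{t+1}}(X_{t+1})$ then sum to at most twice the flow of step $t$. By the triangle inequality,
$$\Pr\big(\mathbf 1_{S_0}(X_0)\ne\beta_0(W_0)\big)+\sum_{t<T}\Pr\big(\beta_t(W_t)\ne\beta_{t+1}(W_{t+1})\big)\le2F(S).$$

The pair $(W_t,W_{t+1})$ has law $f_t$, so the sum is the flow of a moving cluster in the small network. If $\beta_0(a)\ne\beta_0(b)$, this flow is at least $1/4$ by (ii). Otherwise the first term is at least $\pi_0(S_0)$. In both cases $F(S)\ge\pi_0(S_0)/4$. ∎

### B. Networks with added links

*Proof of Theorem 3(c).* By [20], there are three perfect matchings on $N$ nodes whose union, as a multigraph, has a Laplacian $L$ with second eigenvalue at least $3-2\sqrt2$. Let $P_1,P_2,P_3$ be the orthogonal projections that average along them.

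The first network has period $T=3(N+2)$. It applies $P_l$ at time $(l-1)(N+2)$ and is idle otherwise. For $x\perp\mathbf 1$, let $x^0=x$ and $x^l=P_lx^{l-1}$. In the Euclidean norm, put
$$D=\|x\|^2-\|x^3\|^2=\sum_{l=1}^3\|x^{l-1}-x^l\|^2 .$$
Since $x^l$ lies in the range of $P_l$, we have $\|x-P_lx\|^2\le\|x-x^l\|^2\le lD$. Therefore
$$x^\top Lx=2\sum_l\|x-P_lx\|^2\le12D,$$
and $\gamma_2\ge(3-2\sqrt2)/12>1/70$.

For the second network, place the nodes in seats $1,\dots,N$. At even times, average the occupants of seats $2j-1$ and $2j$. At odd times, average those of seats $2j$ and $2j+1$, leaving the two end seats idle. Two nodes that have just averaged may exchange seats. Their values are equal, so the vector of values in seat order is unaffected.

Odd–even transposition sorting realizes any permutation in $N$ rounds [21]. There are $N+1$ steps between consecutive active times of the first network, and these times are even. We can therefore choose periodic exchanges so that, at time $(l-1)(N+2)$, the seat pairs are exactly the $l$-th matching. The second network then agrees with the first at its active times and has extra links at the others.

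In seat order, define
$$u_{2j-1}=u_{2j}=\cos\frac{(2j-1)\pi}{N},\qquad v_{2j}=v_{2j+1}=\cos\frac{2j\pi}{N},$$
for all indices in $\{1,\dots,N\}$. An even step maps $u$ to $\cos(\pi/N)\,v$, and an odd step maps $v$ to $\cos(\pi/N)\,u$. Since $u\perp\mathbf 1$,
$$\gamma_2'\le1-\cos^{2T}(\pi/N)\le T\pi^2/N^2\le45/N.\qquad ∎$$

The vector $u$ is an eigenvector of the period map. The slowdown by a factor of order $N$ thus persists in the asymptotic convergence rate.

## VI. Appendix

### A. Proof of Lemma 2

By a *value* we mean a value taken with positive probability. We prove the following claim by induction on $n$.

*If each of $Z_s,\dots,Z_t$ has at most $n$ values in $I$, then some levels $\ell_s,\dots,\ell_t\in I$ have crossing cost at most $C_nw_{s,t}(I)/|I|^2$.*

For $n=0$, take a constant level. Every crossing jumps over all of $I$, so (b) gives $C_0=1$.

Let $n\ge1$, and rescale so that $I=(0,1)$. Put
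$$\epsilon=\frac1{12n^2},\qquad J=[\epsilon,1-\epsilon],\qquad J'=(2\epsilon,1-2\epsilon).$$
All levels will lie in $J'$. Call a point $y\in J$ *occupied* at time $j$ if $Z_j$ has a value in $(y-\epsilon,y+\epsilon)$.

*A point that stays occupied.* Suppose that $y$ is occupied at all times $u,\dots,v$. Removing $[y-\epsilon,y+\epsilon]$ from $J'$ leaves one or two open intervals. At each of these times, each interval contains at most $n-1$ values.

The total length of the intervals is at least $1-6\epsilon$, so their squared lengths sum to at least $(1-6\epsilon)^2/2$. By (a), one of them, say $I'$, satisfies
$$\frac{w_{u,v}(I')}{|I'|^2}\le\frac{2\,w_{u,v}(I)}{(1-6\epsilon)^2}.$$
The induction hypothesis gives levels for the times $u,\dots,v$ with cost at most
$$\frac{2C_{n-1}}{(1-6\epsilon)^2}\,w_{u,v}(I). \tag{11}$$
If some point is occupied throughout $s,\dots,t$, we use (11) and stop. We may therefore assume that every point of $J$ is unoccupied at some time in this range.

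*Epochs.* Divide the times $s,\dots,t$ into consecutive epochs. Suppose that an epoch starts at time $u$.

- If $Z_u$ has no value in $J$, the epoch is the single time $u$, and we set $\ell_u=1/2$.
- Otherwise, let $y$ be the most probable value of $Z_u$ in $J$. The epoch lasts as long as $y$ stays occupied, and we choose its levels by (11).

The total cost inside the epochs is at most $2C_{n-1}(1-6\epsilon)^{-2}w_{s,t}(I)$.

*Transitions.* Consider the step from $u-1$ to $u$, where $u>s$ starts an epoch. Both levels lie in $J'$. A crossing with $Z_u\notin J$ therefore forces $|Z_{u-1}-Z_u|_I\ge\epsilon$. By (b), this step costs at most
$$\Pr(Z_u\in J)+\epsilon^{-2}w_{u-1}(I).$$
The first term is zero for an epoch of the first kind. For an epoch of the second kind, let $v$ be any time at which its point $y$ is unoccupied. Since $(y-\epsilon,y+\epsilon)\subseteq I$,
$$\Pr(Z_u\in J)\le n\Pr(Z_u=y)\le n\epsilon^{-2}\,\mathbb E|Z_u-Z_v|_I^2 .$$

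For every such epoch except the last, take $v$ to be the start of the next epoch. These ranges of steps are disjoint, so by (b) the expectations sum to at most $w_{s,t}(I)$. For the last epoch, a suitable $v$ exists by our assumption, and the expectation is again at most $w_{s,t}(I)$. All transitions together cost at most $(2n+1)\epsilon^{-2}w_{s,t}(I)$.

We may thus take
$$C_n=2\Big(1-\frac1{2n^2}\Big)^{-2}C_{n-1}+144n^4(2n+1).$$
The product $\prod_n(1-1/(2n^2))^{-2}$ and the series $\sum_n2^{-n}n^4(2n+1)$ both converge. Hence $2^{-n}C_n$ is bounded, and taking $n=r$ proves the lemma. ∎

### B. Proof of Lemma 3

(a) As in [12], draw the level from the probability density $4d_J/|J|^2$. The function $d_J$ is $1$-Lipschitz for the pseudometric $|\cdot|_J$. The level therefore separates $u$ from $v$ with probability at most
$$\frac4{|J|^2}\,|u-v|_J\big(d_J(u)+|u-v|_J\big).$$
Substitute $u=R_j$ and $v=R_{j+1}$, take expectations, and sum over $j$. The Cauchy–Schwarz inequality gives the claim.

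(b) Put $R_u=\Pr(X_s\in S_s\mid X_u)$ for $s\le u<t$, and $R_t=\mathbf 1_{S_t}(X_t)$. For $u\le t-2$, the increment $R_u-R_{u+1}$ is orthogonal to every function of $X_{u+1},\dots,X_T$. Hence all the increments are pairwise orthogonal, and their second moments sum to $\mathbb E(R_s-R_t)^2=\varepsilon$.

Apply (a) with $J=(0,1)$, so that $Q=\varepsilon$. Since $R_s\in\{0,1\}$,
$$\mathbb E\,d_J(R_u)^2\le\mathbb E(R_u-R_s)^2\le\varepsilon,$$
and so $E\le(t-s)\varepsilon$. For the resulting level $\ell$, let $S_u$ be the set of nodes on which $R_u>\ell$. These sets agree with the given ones at times $s$ and $t$. Their flow is at most $4\varepsilon(1+\sqrt{t-s})\le8\varepsilon\sqrt{t-s}$. ∎

### C. Proof of Lemma 4

Permute the rows and the columns of $A$ so that both $u$ and $v$ are nonincreasing. Double stochasticity gives
$$b_k:=\sum_{i\le k<j}A_{ij}=\sum_{j\le k<i}A_{ij}.$$
Also $s_N(u)=s_N(v)$, and for $k<N$,
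$$s_k(v)-s_k(u)=\sum_{j\le k<i}A_{ij}v_j-\sum_{i\le k<j}A_{ij}v_j\ge b_k(v_k-v_{k+1}).$$
Therefore
$$\sum_{i,j}A_{ij}|v_i-v_j|=2\sum_{k<N}b_k(v_k-v_{k+1})\le2\big(\Psi(v)-\Psi(u)\big).$$
Finally, $|u_i-v_j|\le\sum_lA_{il}|v_l-v_i|+|v_i-v_j|$. Multiplying by $A_{ij}$ and summing proves the claim. ∎

### D. Proof of Remark 1(3)

This is the step approximation argument of [12]. Fix $x$ and a number $\beta>\mathcal D_t(x)/\lambda$. For an interval $J$, let $g_J$ be the vector with entries $d_J(x_i)$.

Starting from $y_0=-\infty$, use continuity to choose $y_1<y_2<\cdots$ with $\|g_{(y_{l-1},y_l)}\|_t^2=\beta$. Stop at the first $l\ge1$ for which $\|g_{(y_l,\infty)}\|_t^2\le\beta$.

Suppose that the process has not stopped by $l=r$. We then have $r+1$ vectors $g_J$ with disjoint supports and squared norms at least $\beta$. A combination $g=\sum_Ja_Jg_J$ is obtained from $x$ by applying a function with Lipschitz constant $\max_J|a_J|$. By (2), every nonzero combination satisfies
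$$\mathcal D_t(g)\le\max_Ja_J^2\;\mathcal D_t(x)<\lambda\|g\|_t^2 .$$
This gives $r+1$ eigenvalues below $\lambda$, a contradiction.

So there are at most $r$ points $y_l$. Grouping the nodes by their nearest point gives a partition with $\|e_x^{\mathcal C}\|_t^2\le(r+1)\beta$. There are finitely many partitions, so we may let $\beta$ decrease to $\mathcal D_t(x)/\lambda$. ∎
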